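# K-Fold Cross-Validation Preserves the Efficiency and Double Robustness of High-Dimensional Covariate Balancing under Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional covariate balancing propensity score of Ning, Peng and Imai is analyzed with theoretically prescribed penalties but computed with cross-validated ones. They left open whether the resulting inference is valid. We prove that it is, for $K$-fold cross-validation with $K$ fixed, under their sparsity condition $s\log d=o(n^{1/2})$ and with their remainder $s\log d/n$. Here $n$ is the sample size, $d$ the dimension and $s$ the larger of the two sparsities. We assume overlap, sub-Gaussian noise, a well-conditioned sub-Gaussian covariate vector, $d\ge n^{c}$, $s\le d^{1-c}$ and $\log d=o(n^{1/3})$, and we compute the regression weights from rounded coefficients. The main step shows that cross-validated $\ell_1$-penalized estimators attain the optimal $\ell_2$ rate, with no extra logarithm, and select $O(s)$ variables. It covers least squares, logistic and covariate balancing losses, and it allows discrete noise. For correct linear and logistic models with bounded conditional variance, we also give a cross-validated sample-splitting estimator. It is efficient when the smaller sparsity is $o(n^{1/2}/\log d)$ and the larger is $o\{n/(\log^2d\log n)\}$.

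## 1 Introduction

Weighting by the propensity score (Rosenbaum and Rubin, 1983) removes measured confounding, but with many confounders the score has to be fitted with a penalty. Ning, Peng and Imai (2020), henceforth NPI, combine two penalized fits with the balancing equations of Imai and Ratkovic (2014). Their main theorem states that the resulting estimator, HD-CBPS, equals an average of efficient scores up to $O_p(s\log d/n)$. It requires both penalties to be set at the theoretical level $(\log d/n)^{1/2}$, with constants that depend on the unknown distribution. Their numerical work uses five-fold cross-validation instead, and their closing section poses the justification of this practice as an open problem.

In this paper, we solve that problem for well-conditioned sub-Gaussian designs and a fixed number of folds. Under the assumptions of Section 3.1, cross-validated HD-CBPS has the expansion and remainder of NPI's Theorem 1, under the same sparsity condition. Its confidence intervals also remain doubly robust.

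The difficulty is that the usual theory needs the penalty to exceed every coordinate of the score, and cross-validation gives no such guarantee. It only certifies that the fits on the training folds predict well. It does not certify that they are sparse, and it never evaluates the final fit. We show that accurate training fits force the penalty to be almost as large as a high quantile of the coordinates of the training score. The full-sample score has a smaller scale, by the factor $(1-1/K)^{1/2}$. This margin leaves at most $s$ of its coordinates near or above the penalty, which is enough for optimal rates.

Three lines of research are related to ours; Section 3.5 gives the details. First, Chetverikov, Liao and Chernozhukov (2021) analyze the cross-validated Lasso for least squares. For our designs, we remove their additional logarithmic factor and their smoothness condition on the noise, and we cover the losses used for binary treatments.

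Second, plug-in and bootstrap rules choose a penalty that dominates the score by construction (Belloni et al., 2012; Chetverikov and Sørensen, 2025). We keep the penalty that cross-validation selects.

Third, several papers weaken the sparsity needed for causal inference, with prescribed penalties or assumed rates (Bradic, Wager and Zhu, 2019; Smucler, Rotnitzky and Robins, 2019; Liu, Wang and Wang, 2023; Wang and Shah, 2024). Section 3.4 shows that cross-validated fits also suffice when both models are correct and only one has sparsity below $n^{1/2}/\log d$.

We write $P_I$ for the sample average over $I\subseteq[n]=\{1,\dots,n\}$, and $P_n=P_{[n]}$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The distribution may change with $n$, and "with high probability" means with probability tending to one. The positive constants $c,C$ may change between occurrences and depend only on the fixed quantities in the assumptions.

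## 2 The Proposed Methodology

### 2.1 Setup

The data are $n$ independent copies of $(X,T,Y)$. Here $X\in\mathbb R^d$ has first coordinate one, $T$ is binary, and $Y=Y(T)$. We estimate $\mu_1^*=E\{Y(1)\}$. The average treatment effect is obtained by treating the control arm in the same way and subtracting.

The working models are
$$
P(T=1\mid X)=\pi(X^\top\beta),\qquad E\{Y(1)\mid X\}=X^\top\alpha,
$$
with a known link $\pi$. Given positive weight functions $w_1,w_2$, let $\beta^*$ and $\alpha^*$ solve
$$
E\{(T/\pi^*-1)w_1(X^\top\beta^*)X\}=0,\qquad E\{Tw_2(X^\top\beta^*)\epsilon X\}=0, \tag{1}
$$
where $\pi^*=\pi(X^\top\beta^*)$ and $\epsilon=Y(1)-X^\top\alpha^*$. When a model is correct, its true coefficient solves the corresponding equation. Let $s_1,s_2\ge1$ bound $\|\beta^*\|_0$ and $\|\alpha^*\|_0$, and put $s=s_1\vee s_2$.

### 2.2 Cross-Validated Covariate Balancing

Partition $[n]$, independently of the data, into folds $I_1,\dots,I_K$ whose sizes differ by at most one. Let $\Lambda$ be a grid of penalties.

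**Definition 1 (Cross-Validated Fit).** Let $L_I(\theta)$ be the average over $I$ of a convex loss that depends on $\theta$ through $X^\top\theta$. Put
$$
\hat\theta_k(\lambda)\in\arg\min_\theta\{L_{I_k^c}(\theta)+\lambda\|\theta\|_1\},\qquad
\hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{k=1}^KL_{I_k}\{\hat\theta_k(\lambda)\}.
$$
A cross-validated fit is any minimizer of $L_{[n]}(\theta)+\hat\lambda\|\theta\|_1$.

A penalty is discarded if one of its training problems has no minimizer. If a training problem has several, a fixed measurable rule picks an $n$-sparse one. Such a minimizer exists, because minimizing $\|\theta\|_1$ for given fitted values is a linear program with at most $n$ equality constraints.

The estimator is that of NPI, with both penalties chosen in this way.

**Step 1.** Let $\hat\beta$ be a cross-validated fit for the loss $-\int_0^{X^\top\beta}\{T/\pi(u)-1\}w_1(u)\,du$.

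**Step 2.** Round the coordinates of $\hat\beta$ to the nearest multiples of $1/n$ to get $\check\beta$. Let $\tilde\alpha$ be a cross-validated fit for the loss $Tw_2(X^\top\check\beta)(Y-X^\top\alpha)^2$.

**Step 3.** Put $\tilde S=\operatorname{supp}(\tilde\alpha)\cup\{1\}$. Among vectors that agree with $\hat\beta$ outside $\tilde S$, let $\tilde\beta$ minimize $\|P_n[\{T/\pi(X^\top\beta)-1\}X_{\tilde S}]\|_2$.

**Step 4.** With $\tilde\pi=\pi(X^\top\tilde\beta)$, return $\hat\mu_1=P_n(TY/\tilde\pi)$.

The weights in Step 2 use the whole sample, so the training fits depend on the validation folds. Rounding limits this dependence. It has no effect when $w_2$ is constant.

## 3 Theoretical Properties of the Proposed Estimator

### 3.1 Assumptions

Fix positive constants $c_0$ and $C_0$.

**Assumption 1 (Unconfoundedness).** $Y(1)$ and $T$ are independent given $X$.

**Assumption 2 (Overlap).** Almost surely, $c_0\le P(T=1\mid X)\le1-c_0$ and $|X^\top\beta^*|\le C_0$.

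**Assumption 3 (Covariates).** For all unit vectors $v$, $\|X^\top v\|_{\psi_2}\le C_0$ and $E(X^\top v)^2\ge c_0$.

**Assumption 4 (Noise).** $\|\epsilon\|_{\psi_2}\le C_0$ and $E(\epsilon^2\mid X)\ge c_0$.

**Assumption 5 (Dimension).** $d\ge n^{c_0}$, $s\le d^{1-c_0}$ and $\log d=o(n^{1/3})$.

Assumption 3 is stronger than the coordinatewise tail and sparse eigenvalue conditions of NPI. We use it because cross-validation also examines fits that are far from sparse. Assumption 5 is an addition. Its first two parts are automatic when $d\ge n$ and $s\le n^{1/2}$. The covariates and the noise may be discrete, and the noise may be heteroskedastic.

**Assumption 6 (Link and weight functions).** The fixed link $\pi:\mathbb R\to(0,1)$ is twice continuously differentiable with $\pi'>0$. The fixed functions $w_1,w_2$ are positive and continuously differentiable, with $w_1'\ge0$ and $\{(1/\pi-1)w_1\}'<0$.

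This is a global form of NPI's smoothness and concavity conditions. It covers all their examples: $w_1\in\{1,\pi\}$ and $w_2\in\{1,1/\pi,\pi'/\pi^2\}$.

**Assumption 7 (Cross-validation).** $K\ge2$ is fixed. The set $\Lambda\subset(0,\infty)$ is nonrandom, has at most $n^{C_0}$ points, and meets $[t,C_0t]$ for every $t\in[n^{-1/2},1]$.

An example is $\Lambda=\{2^{-j}:0\le j\le\log_2n\}$. The grid may contain arbitrarily small and arbitrarily large penalties.

### 3.2 Asymptotic Distribution under Correct Model Specification

Put $\psi=X^\top\alpha^*+T\epsilon/\pi^*$ and $V=\operatorname{var}(\psi)$.

**Theorem 1 (Asymptotic Normality and Efficiency under Cross-Validation).** *Suppose that both working models are correct, Assumptions 1–7 hold, and $s\log d=o(n^{1/2})$. Then, with high probability,*
$$
|\hat\mu_1-P_n\psi|\le C\,\frac{(s_1\vee s_2)\log d}{n}. \tag{2}
$$
*Moreover, $n^{1/2}(\hat\mu_1-\mu_1^*)/V^{1/2}\to_dN(0,1)$, where*
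$$
V=E(\epsilon^2/\pi^*)+\operatorname{var}(X^\top\alpha^*)
$$
*is the efficiency bound of Hahn (1998).*

The proof also shows that the objective in Step 3 reaches zero with high probability. The weights $T_i/(n\tilde\pi_i)$ then sum to one, so $\hat\mu_1$ lies in the range of the treated outcomes.

Let $\hat\psi=X^\top\tilde\alpha+T(Y-X^\top\tilde\alpha)/\tilde\pi$ and $\hat V=P_n(\hat\psi-\hat\mu_1)^2$. Let $\Phi$ be the standard normal distribution function.

**Corollary 1 (Honest Confidence Intervals).** *Under the conditions of Theorem 1, $\hat V/V\to_p1$. The coverage of $\hat\mu_1\pm\Phi^{-1}(1-\zeta/2)(\hat V/n)^{1/2}$ tends to $1-\zeta$, uniformly over distributions satisfying those conditions with given constants and sequences $(d,s)$.*

### 3.3 Asymptotic Distribution under Misspecified Models

As in NPI, the solutions of (1) are assumed to be sparse even when a model is wrong.

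**Proposition 1 (Double Robustness under Cross-Validation).** *Suppose that Assumptions 1–7 hold and $s\log d=o(n^{1/2})$. Suppose also that either*

*(a) the outcome model is correct and $w_1=1$, or*

*(b) the propensity score model is correct and $w_2=\pi'/\pi^2$.*

*Then (2), the normal limit with $V=\operatorname{var}(\psi)$, and the conclusions of Corollary 1 hold.*

With $w_1=1$ and $w_2=\pi'/\pi^2$, one cross-validated interval is therefore valid whichever model is correct.

### 3.4 Sample Splitting and Weaker Sparsity

With sample splitting, only one of the two models needs to be very sparse. The following construction adapts the calibration steps of Wang and Shah (2024) and Liu, Wang and Wang (2023). All its programs are convex and contain no unknown constants. Let $\pi$ be logistic, and split the sample into three parts $J_1,J_2,J_3$ of nearly equal size.

**Step 1′.** On $J_1$, compute the cross-validated fits $\hat\beta$ and $\hat\alpha$ for $w_1=\pi$ and $w_2=1$. Put $\omega=\exp(-X^\top\hat\beta)$ and $\hat\pi=1/(1+\omega)$.

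**Step 2′.** Choose $(g_i)_{i\in J_3}$ with $|g_i|\le(\log d)^{-1/2}$ to minimize
$$
\big\|P_{J_3}(\hat\pi\omega gX)-P_{J_2}\{T\omega(Y-X^\top\hat\alpha)X\}\big\|_\infty .
$$

**Step 3′.** For $i\in J_3$, put $W_i=1+\omega_i(1+X_i^\top\gamma)+b_i$. Choose $(\gamma,b)$ to minimize
$$
(\log d/n)^{1/2}\|\gamma\|_1+P_{J_3}(X^\top\gamma)^2+(P_{J_3}b^2)^{1/2}
$$
subject to
$$
\Big\{\sum_{i\in J_3}(T_iW_i-1)X_{ij}\Big\}^2\le\log d\sum_{i\in J_3}\frac{X_{ij}^2}{\hat\pi_i^2}\quad(j\le d),\qquad
|P_{J_3}\{(TW-1)g\}|\le\frac{1}{n^{1/2}(\log d)^{1/4}}. \tag{3}
$$
If (3) is infeasible, set $(\gamma,b)=0$.

**Step 4′.** For $i\in J_3$, compute $X_i^\top\hat\alpha+T_iW_i(Y_i-X_i^\top\hat\alpha)$. Rotate the three parts. Let $\bar\mu_1$ and $\bar V$ be the mean and variance of the resulting $n$ values.

**Theorem 2 (Efficiency When Only One Model Is Very Sparse).** *Suppose that the linear and logistic models are correct, Assumptions 1–5 and 7 hold, and $E(\epsilon^2\mid X)\le C_0$. If*
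$$
(s_1\wedge s_2)\log d=o(n^{1/2}),\qquad(s_1\vee s_2)\log^2d\,\log n=o(n),
$$
*then $\bar\mu_1=P_n\psi+o_p(n^{-1/2})$, $\bar V/V\to_p1$, and $n^{1/2}(\bar\mu_1-\mu_1^*)/\bar V^{1/2}\to_dN(0,1)$.*

### 3.5 Comparison with the Related Work

The closest result on cross-validation that we know is that of Chetverikov, Liao and Chernozhukov (2021), for least squares. With Gaussian noise, their rate in the prediction norm is
$$
(s\log d/n)^{1/2}\{\log(dn)\}^{1/2}.
$$
Their extension to other noise requires a smooth transformation of a Gaussian variable. That theory does not apply to Step 1, and its extra factor would also require a stronger sparsity condition. Theorem 3 below removes both obstacles. On the other hand, their bounds are nonasymptotic and allow heavier-tailed covariates.

For general losses, Chetverikov and Sørensen (2025) control the training fits and then use a bootstrap penalty for the final fit. Chatterjee and Jafarov (2015) and Homrighausen and McDonald (2017) obtain slower prediction rates for versions of the cross-validated Lasso. Miolane and Montanari (2021) treat isotropic Gaussian designs with $d\asymp n$.

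Turning to causal inference, Bradic, Wager and Zhu (2019) prove efficiency with prescribed penalties in two regimes. One is $s_2\log d=o(n^{1/2})$ with $s_1\log d=o(n)$. The other is $s_1\log d=o(n^{1/2})$ with $s_2\log d=O(n^{3/4})$. Theorem 2 loses logarithms in the first regime and raises the exponent $3/4$ to one in the second.

Wang and Shah (2024) require the propensity score to be the very sparse model, and they obtain efficiency when the outcome regression is consistently estimated. Liu, Wang and Wang (2023) let either model be the very sparse one but do not establish efficiency. For root-$n$ consistency, both papers allow the other model to be arbitrary, which we do not. Theorem 3 shows that cross-validation delivers the $\ell_1$ and $\ell_2$ bounds that Wang and Shah assume for their initial propensity fit.

## 4 Cross-Validation for General Convex Losses

### 4.1 Method

Let $O_1,\dots,O_n$ be independent and identically distributed, with $O_i$ containing $X_i$. Let $\ell_i(u)=\ell(u,O_i)$ be convex and continuously differentiable in $u$. We apply Definition 1 to
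$$
L_I(\theta)=P_I\{a\,\ell(X^\top\theta)\},\qquad a_i=a(\hat\eta,O_i)>0,
$$
where $\hat\eta$ may depend on the whole sample. For an $s$-sparse vector $\theta^*$, with $s\ge1$, define
$$
e_i=-\ell_i'(X_i^\top\theta^*),\qquad D_i(t)=\ell_i(X_i^\top\theta^*+t)-\ell_i(X_i^\top\theta^*)+e_it\ \ge0 .
$$

### 4.2 Theoretical Results

**Assumption 8 (Loss and weights).**

1. $E(eX)=0$, $\|e\|_{\psi_2}\le C_0$, and $E(e^2X_j^2)\ge c_0$ for all $j$.
2. There is a binary $B=B(O)$ with $P(B=1\mid X)\ge c_0$ such that $D_i(t)\ge c_0B_it^2$ for $|t|\le1$.
3. One of the following holds.
   - (a) $|D_i'(t)|\le C_0|t|$ for all $t$.
   - (b) $|D_i'(t)|\le C_0|t|$ for $|t|\le1$, each $\ell_i$ is monotone, $0<|e_i|\le C_0$, and $s\log d=o(n^{1/2})$.
4. There is a nonrandom set $\mathcal N$ with $\log|\mathcal N|\le C_0s\log d$ such that, with high probability, $\hat\eta\in\mathcal N$, all $a_i\in[1/2,2]$, and $P_n\{(a-1)^2e^2\}\le C_0s\log d/n$.

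Part 3(a) covers least squares and logistic regression. Part 3(b) covers the balancing loss, whose curvature can be unbounded. Part 4 is trivial when $a\equiv1$. No model has to be correct.

**Theorem 3 (Optimal Rates and Sparsity of Cross-Validated Fits).** *Suppose that Assumptions 3, 5, 7 and 8 hold and $s\log^2d\,\log n=o(n)$. With high probability a cross-validated fit exists, and every such fit $\hat\theta$ satisfies*
$$
\|\hat\theta-\theta^*\|_2^2+P_n\{X^\top(\hat\theta-\theta^*)\}^2\le C\,\frac{s\log d}n,\qquad
\|\hat\theta-\theta^*\|_1\le Cs\Big(\frac{\log d}n\Big)^{1/2},\qquad\|\hat\theta\|_0\le Cs .
$$

Since $s\le d^{1-c_0}$, the first bound has the minimax order for sparse linear regression (Raskutti, Wainwright and Yu, 2011).

Several ingredients of the proof are known. The curvature and support arguments follow Bickel, Ritov and Tsybakov (2009), Negahban et al. (2012) and Belloni and Chernozhukov (2013). Allowing a few score coordinates to exceed the penalty follows Sun and Zhang (2013). Lemma 4 is a hold-out oracle inequality of the usual kind (Lecué and Mitchell, 2012). Lemma 5 builds on the noise barrier of Bellec (2018). That smaller training samples favor smaller models goes back to Shao (1993).

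What we add is the comparison of the two score levels in Lemma 2, and a barrier in the $\ell_2$ norm that applies to dense fits and to losses with unbounded curvature.

## 5 Discussion

Our proof uses the fact that the same penalty multiplies $\|\theta\|_1$ in the averaged training loss and in the averaged full-sample loss. The resulting margin is of order $1/K$, so the constants deteriorate as $K$ grows. Leave-one-out cross-validation is not covered, and neither is the one-standard-error rule. We also do not know whether Assumption 3 can be reduced to the design conditions of NPI, or whether the rounding in Step 2 can be dropped.

## Supplementary Material

Besides the inequalities of Bernstein and Hoeffding, symmetrization and contraction, we use two published results.

**Cramér's moderate deviation theorem** (Saulis and Statulevičius, 1991, Chapter 3). Let $\xi_i$ be independent and identically distributed with mean zero, variance $\sigma^2\ge c$ and $\|\xi_i\|_{\psi_1}\le C$. If $x_n=o(n^{1/6})$, then
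$$
P\Big(\sum_{i\le n}\xi_i>x\sigma n^{1/2}\Big)\Big/\{1-\Phi(x)\}\to1,
$$
uniformly over $0\le x\le x_n$ and over such laws.

**Adamczak's inequality** (Adamczak, 2008, Theorem 4). Let $Z=\max_f|\sum_if(O_i)|$ over a finite class of centered functions. Put $\sigma^2=\max_f\sum_iEf(O_i)^2$ and $H=\|\max_{i,f}|f(O_i)|\|_{\psi_1}$. For $0<\kappa<1$ and $x>0$,
$$
P(|Z-EZ|\ge\kappa EZ+x)\le2e^{-x^2/(4\sigma^2)}+6e^{-x/(C_\kappa H)} .
$$

### A. Proof of Theorem 3

Put
$$
\nu=(\log d/n)^{1/2},\qquad r=s^{1/2}\nu,\qquad m=\lfloor n/\log d\rfloor,\qquad\phi(t)=\min(t,t^2).
$$
The assumptions give $\log n\le C\log d$ and $r^2\log d\log n\to0$. Below, $I$ ranges over $[n]$, the folds and their complements. Write
$$
z_I=P_I(eX),\qquad\|v\|_I^2=P_I(X^\top v)^2,\qquad F_{I,\lambda}=L_I+\lambda\|\cdot\|_1 .
$$
We work on the event in Assumption 8(4). For every $v$,
$$
L_I(\theta^*+v)-L_I(\theta^*)=-P_I(aeX^\top v)+P_I\{aD(X^\top v)\}, \tag{4}
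$$
$$
|P_I(aeX^\top v)-z_I^\top v|\le Cr\|v\|_I, \tag{5}
$$
$$
\|\theta^*+v\|_1-\|\theta^*\|_1\ge\|v\|_1-2s^{1/2}\|v\|_2 . \tag{6}
$$
Here (5) is the Cauchy–Schwarz inequality. Convexity and Assumption 8(2) give $D_i(t)\ge c_0B_i\phi(|t|)$. Hence, for $t\ge0$ and any unit vector $u$,
$$
P_ID(tX^\top u)\ge c_0\phi(t)Q_I(u),\qquad Q_I(u)=P_I[B\min\{(X^\top u)^2,1\}]. \tag{7}
$$
By Assumption 3 and the Paley–Zygmund inequality, $EQ_I(u)\ge c$.

Since $r\to0$, the following elementary facts hold for large $n$ and all $t\ge0$:
$$
c\phi(t)-Crt\ge-C'r^2,\qquad\text{and}\qquad c\phi(t)-Crt\le Cr^2\ \Longrightarrow\ t\le C'r. \tag{8}
$$

**Lemma 1.** *Fix $A>0$ and let $\mathcal C_A=\{v:\|v\|_1\le As^{1/2}\|v\|_2\}$. With high probability the following hold for every $I$. Only the constants in (b) and (c) depend on $A$.*

*(a) $\|z_I\|_\infty\le C\nu$, $\max_{i,j}|X_{ij}|\le C(\log d)^{1/2}$, and $\|v\|_I\le C(\|v\|_2+\nu\|v\|_1)$ for all $v$.*

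*(b) If $v\in\mathcal C_A$, then $L_I(\theta^*+v)-L_I(\theta^*)\ge c\phi(\|v\|_2)-Cr\|v\|_2$.*

*(c) If $v\in\mathcal C_A$ and $\|v\|_2\le Ar$, then $L_I(\theta^*+v)-L_I(\theta^*)\le Cr^2$ and $P_I\{D'(X^\top v)^2\}\le Cr^2$.*

*Proof.* (a) The first two bounds follow from Bernstein's inequality, sub-Gaussian tails and union bounds. For the third, take a $1/2$-net of the unit sphere on each support of size $m\wedge d$. There are at most $(5d)^m\le e^{3n}$ points in all. For large $C$, each has $\|u\|_I\le C$ except with probability $e^{-4n}$. Hence $\|v\|_I\le2C\|v\|_2$ for all $m$-sparse $v$. For general $v$, sort the coordinates by magnitude and cut them into blocks of size $m$. The Euclidean norms of the blocks sum to at most $\|v\|_2+m^{-1/2}\|v\|_1$.

(b) For $v\in\mathcal C_A$, part (a) and (5) give $\|v\|_I\le C\|v\|_2$ and $|P_I(aeX^\top v)|\le Cr\|v\|_2$. By symmetrization and contraction, the expected supremum of $|Q_I(u)-EQ_I(u)|$ over unit vectors in $\mathcal C_A$ is at most $CAr=o(1)$. Now use (4) and (7).

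(c) Under Assumption 8(3b), $\max_i|X_i^\top v|\le Cs\log d/n^{1/2}\le1$. So in both cases of Assumption 8(3), we have $|D_i'(X_i^\top v)|\le C|X_i^\top v|$ and $D_i(X_i^\top v)\le C(X_i^\top v)^2$. Combine these with (4) and the two bounds at the start of (b). ∎

**Lemma 2.** *Let $q=\lceil s\log d\log n\rceil$. There are $\delta=\delta(K)\in(0,1/2)$ and a nonrandom $\lambda_0\in[c\nu,C\nu]$ such that, with high probability:*

*(a) the $q$ largest absolute coordinates of $z_{I_1^c}$ have average at least $(1+\delta)\lambda_0$;*

*(b) at most $s$ coordinates of $z_{[n]}$ exceed $(1-\delta)\lambda_0$ in absolute value.*

*Proof.* Choose $\delta$ with $(1+\delta)^3<(1-\delta)\{K/(K-1)\}^{1/2}$. Let $n_1=|I_1^c|$ and $\sigma_j^2=E(e^2X_j^2)\in[c,C]$. Define $t_0$ and $\lambda_0$ by
$$
\sum_{j\le d}2\{1-\Phi(t_0/\sigma_j)\}=4q,\qquad\lambda_0=\frac{t_0}{(1+\delta)^2n_1^{1/2}} .
$$
Since $1\le q\le d^{1-c_0/2}$ for large $n$, we have $t_0\asymp(\log d)^{1/2}=o(n^{1/6})$.

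(a) Let $N$ count the coordinates of $n_1^{1/2}z_{I_1^c}$ that exceed $t_0$ in absolute value. Cramér's theorem gives $EN\ge2q$. Since $N\le d$, it follows that $P(N\ge q)\ge1/d$. Let $Z$ be the average of the $q$ largest absolute coordinates of $n_1^{1/2}z_{I_1^c}$. Then $P(Z\ge t_0)\ge1/d$.

We can write $Z=\max_u|n_1^{-1/2}\sum_{i\in I_1^c}e_iX_i^\top u|$, where $u$ has $q$ entries $\pm1/q$ and all others zero. Adamczak's inequality applies with $\sigma^2\le C/q$ and $H\le Cn^{-1/2}\log d$. For fixed $\kappa$,
$$
P(|Z-EZ|\ge\kappa EZ+\kappa t_0)\le2e^{-c_\kappa q\log d}+6e^{-c_\kappa(n/\log d)^{1/2}}=o(1/d),
$$
because $q\to\infty$ and $\log^3d=o(n)$. Comparing the two probability bounds gives $t_0\le(1+\kappa)EZ+\kappa t_0$. Thus, with high probability,
$$
Z\ge\Big\{\frac{(1-\kappa)^2}{1+\kappa}-\kappa\Big\}t_0\ge\frac{t_0}{1+\delta}
$$
once $\kappa$ is small enough. This is (a).

(b) For large $n$, the choice of $\delta$ gives $(1-\delta)\lambda_0n^{1/2}\ge(1+\delta)t_0$. Also, $1-\Phi\{(1+\delta)x\}\le e^{-\delta x^2}\{1-\Phi(x)\}$ for $x\ge0$. By Cramér's theorem, the expected number of exceedances is at most $8qd^{-c}=o(s)$. Markov's inequality finishes the proof. ∎

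Call $\lambda$ *admissible for $I$* if $\lambda\ge\lambda_0$ and at most $s$ coordinates of $z_I$ exceed $(1-\delta)\lambda$ in absolute value.

**Lemma 3.** *Fix $A>0$. With high probability, the following hold for every $I$ and every $\lambda$ admissible for $I$. Here $F=F_{I,\lambda}$, and the constants may depend on $A$.*

*(a) If $F(\theta^*+v)\le F(\theta^*)$, then $\|v\|_1\le Cs^{1/2}\|v\|_2$.*

*(b) Suppose that some $\theta'$ has $\|\theta'-\theta^*\|_2\le Ar$ and $\lambda\|\theta'\|_0^{1/2}\le Ar$. Then $F$ has a minimizer, and all minimizers are within Euclidean distance $Cr$ of $\theta^*$.*

*(c) If a minimizer $\theta$ of $F$ has $\|\theta-\theta^*\|_2\le Ar$, then $\lambda\|\theta\|_0^{1/2}\le Cr$.*

*Proof.* The exceptional coordinates of $z_I$ have Euclidean norm at most $Cr$. By (5), Lemma 1(a) and $r\nu=o(\lambda_0)$,
$$
P_I(aeX^\top v)\le(1-\delta/2)\lambda\|v\|_1+Cr\|v\|_2\quad\text{for all }v. \tag{9}
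$$

(a) By (4), (6), (9) and $D\ge0$, we have $\delta\lambda\|v\|_1/2\le(Cr+2\lambda s^{1/2})\|v\|_2$. Since $r\le C\lambda s^{1/2}$, the claim follows.

(b) The vector $\theta'-\theta^*$ is $Cs$-sparse because $\lambda\ge c\nu$. Suppose that $F(\theta^*+v)\le F(\theta^*)\wedge F(\theta')$. By part (a) and Lemma 1(b, c),
$$
c\phi(\|v\|_2)-Cr\|v\|_2\le Cr^2+\lambda(\|\theta'\|_1-\|\theta^*+v\|_1)\le Cr^2+\lambda\|\theta'\|_0^{1/2}(Ar+\|v\|_2).
$$
So $\|v\|_2\le Cr$ by (8). This nonempty sublevel set is therefore compact, and it contains all minimizers.

(c) Take $J\subseteq\operatorname{supp}(\theta)$ with $|J|=\|\theta\|_0\wedge m$. Let $u$ equal $\operatorname{sign}(\theta)$ on $J$ and zero elsewhere, so that $\|u\|_I\le C|J|^{1/2}$. Put $v=\theta-\theta^*$. The optimality conditions, (9), part (a) and Lemma 1(c) give
$$
\lambda|J|=P_I(aeX^\top u)-P_I\{aD'(X^\top v)X^\top u\}\le(1-\delta/2)\lambda|J|+Cr|J|^{1/2}.
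$$
Hence $\lambda|J|^{1/2}\le Cr$. In particular $|J|\le Cs<m$, so $J$ is the whole support. ∎

By Assumption 7 and Lemma 1(a), there is a nonrandom $\lambda_1\in\Lambda$ with $\lambda_1\le C\nu$ such that, with high probability, every $\lambda\ge\lambda_1$ is admissible for every $I$.

**Lemma 4.** *With high probability, $\max_k\|\hat\theta_k(\hat\lambda)-\theta^*\|_2\le Cr$.*

*Proof.* Fix $k$, $\lambda\in\Lambda$ and $\eta\in\mathcal N$, and compute the training fit with weights $a(\eta,\cdot)$. If it exists and differs from $\theta^*$, let $u$ be the unit vector in the direction of its error. Otherwise let $u$ be a fixed unit vector. Then $u$ is independent of the data in $I_k$. By the inequalities of Bernstein and Hoeffding, for any fixed $A$ the bounds
$$
|z_{I_k}^\top u|\le Ar,\qquad\|u\|_{I_k}\le C,\qquad Q_{I_k}(u)\ge c
$$
fail with probability at most $2e^{-cA^2s\log d}+2e^{-cn}$.

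There are at most $e^{Cs\log d}$ triples $(k,\lambda,\eta)$. For large $A$, the bounds hold for all of them with high probability, and hence for $\eta=\hat\eta$. Put $t_k(\lambda)=\|\hat\theta_k(\lambda)-\theta^*\|_2$. By (4), (5) and (7),
$$
L_{I_k}\{\hat\theta_k(\lambda)\}-L_{I_k}(\theta^*)\ge c\phi\{t_k(\lambda)\}-Crt_k(\lambda). \tag{10}
$$

At $\lambda_1$, apply Lemma 3(a, b) with $\theta'=\theta^*$. The training fits exist, and their errors satisfy the hypotheses of Lemma 1(c). So the left side of (10) is at most $Cr^2$ at $\lambda_1$. Its sum over $k$ is no larger at $\hat\lambda$. The two facts in (8) now give the result. ∎

**Lemma 5.** *With high probability, $\hat\lambda\ge\lambda_0$.*

*Proof.* Let $I=I_1^c$ and $z=z_I$. Consider $\lambda\in\Lambda$ with $\lambda<\lambda_0$, and write $F=F_{I,\lambda}$. The bounds below hold simultaneously for all such $\lambda$ with high probability.

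Let $\mathcal U$ be the set of $m$-sparse vectors with $\|u\|_2\le1$. Put
$$
\rho=\max_{u\in\mathcal U}(z^\top u-\lambda\|u\|_1),
$$
and let $\bar u$ attain the maximum. We have $q\le m$ for large $n$. Testing with the normalized sign vector of the $q$ largest coordinates and using Lemma 2(a) gives
$$
\rho\ge\delta\lambda_0q^{1/2}\ge cr(\log d\log n)^{1/2}. \tag{11}
$$

*The curvature along $\bar u$ is bounded.* We claim that
$$
P_ID(tX^\top\bar u)\le Ct^2\qquad\text{for }0\le t\le c(\log n)^{-1/2}. \tag{12}
$$
Lemma 1(a) gives $\|\bar u\|_I\le C$, which proves (12) under Assumption 8(3a).

Under Assumption 8(3b), let $u^{(i)}$ be a measurable maximizer of the same problem with $z$ replaced by $z-e_iX_i/n_1$. It is independent of $O_i$. A union bound over $i$ and $\lambda$ therefore gives $|X_i^\top u^{(i)}|\le C(\log n)^{1/2}$. Adding the optimality inequalities of $\bar u$ and $u^{(i)}$ yields
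$$
e_iX_i^\top\bar u\ge e_iX_i^\top u^{(i)}.
$$
Thus $x=tX_i^\top\bar u$ satisfies $\operatorname{sign}(e_i)x\ge-1$ for $t$ in the stated range. If $|x|\le1$, then $D_i(x)\le Cx^2$. Otherwise $\operatorname{sign}(e_i)x>1$, which is a direction in which the monotone loss $\ell_i$ does not increase. Then $D_i(x)\le|e_ix|\le Cx^2$. Averaging over $i$ proves (12).

*The objective can be lowered.* Take $t=M_nr(\log d)^{1/2}$, where $M_n\to\infty$ so slowly that $M_n^2=o(\log n)$ and $t^2\log n\to0$. By (11), $r+t=o(\rho)$. Hence (4), (5) and (12) give
$$
F(\theta^*+t\bar u)-F(\theta^*)\le-t\rho+Crt+Ct^2\le-t\rho/2. \tag{13}
$$

*An accurate fit cannot lower it this much.* The vector $v=\hat\theta_1(\lambda)-\theta^*$ is $2n$-sparse. Split it into at most $3\log d$ vectors that are $m$-sparse and have disjoint supports. The definition of $\rho$ and the Cauchy–Schwarz inequality give
$$
z^\top v-\lambda\|v\|_1\le\rho(3\log d)^{1/2}\|v\|_2 .
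$$
Also, $\|v\|_I\le C(\log d)^{1/2}\|v\|_2$ by Lemma 1(a), and $\lambda s^{1/2}\le Cr\le C\rho$. By (4)–(6) and $D\ge0$,
$$
F(\theta^*+v)-F(\theta^*)\ge-C\rho(\log d)^{1/2}\|v\|_2 .
$$
Since $\theta^*+v$ minimizes $F$, comparison with (13) yields $\|v\|_2\ge cM_nr$. By Lemma 4, such a $\lambda$ is not selected. ∎

*Completion of the proof.* By Lemmas 2(b) and 5, $\hat\lambda$ is admissible for $[n]$. We apply Lemma 3(b) to the full sample. If $\hat\lambda\le\lambda_1$, take $\theta'=\theta^*$. If $\hat\lambda>\lambda_1$, then $\hat\lambda$ is also admissible for $I_1^c$, and $\theta'=\hat\theta_1(\hat\lambda)$ qualifies by Lemmas 4 and 3(c).

In both cases a fit exists, and every fit has $\|\hat\theta-\theta^*\|_2\le Cr$. Lemma 3(a) gives the $\ell_1$ bound, and Lemma 1(a) then gives the prediction bound. Lemma 3(c) gives $\|\hat\theta\|_0\le Cr^2/\lambda_0^2\le Cs$. ∎

### B. Proofs of Theorem 1, Corollary 1 and Proposition 1

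In each case considered, (1) and unconfoundedness imply $E\psi=\mu_1^*$ and
$$
E\{(T/\pi^*-1)X\}=0,\qquad E\{T\epsilon\,(\pi'/\pi^2)(X^\top\beta^*)X\}=0. \tag{14}
$$
The conditions $s\log d=o(n^{1/2})$ and $\log d=o(n^{1/3})$ imply $s\log^2d\log n=o(n)$. All bounds below hold with high probability.

We first record that, for any fixed $A$ and all $As$-sparse $v$,
$$
P_n\{(1+T\epsilon^2)(X^\top v)^2\}\le C\|v\|_2^2,\qquad\max_i|X_i^\top v|\le C(s\log d)^{1/2}\|v\|_2. \tag{15}
$$
The second bound follows from $\max_{i,j}|X_{ij}|\le C(\log d)^{1/2}$. For the first, truncate $\epsilon^2$ at $C\log n$, which changes no observation with high probability. For a fixed unit vector, the truncated summand has bounded mean and $\psi_1$ norm at most $C\log n$. Its average exceeds its mean by one with probability at most $e^{-cn/\log^2n}$. A union bound over $1/2$-nets with $e^{Cs\log d}$ points in all proves the claim. Note that the second bound in (15) is $o(1)$ when $\|v\|_2\le Cr$.

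*Step 1.* The loss has derivative $-(1/\pi-1)w_1$ when $T=1$ and $w_1$ when $T=0$. By Assumption 6 it is convex and monotone. Assumption 2 and compactness give $c\le|e|\le C$, together with parts 2 and 3(b) of Assumption 8 for $B=T$. Equation (1) gives $E(eX)=0$. Theorem 3 with $a\equiv1$ yields $\|\hat\beta-\beta^*\|_2\le Cr$ and $\|\hat\beta\|_0\le Cs$. Both bounds pass to $\check\beta$.

*Step 2.* Take
$$
\ell(u)=Tw_2(X^\top\beta^*)(Y-u)^2,\qquad\hat\eta=\check\beta,\qquad a=w_2(X^\top\check\beta)/w_2(X^\top\beta^*).
$$
Parts 1, 2 and 3(a) of Assumption 8 follow from (1) and Assumptions 1–4. Let $\mathcal N$ consist of the $Cs$-sparse points of $n^{-1}\mathbb Z^d$ within distance one of $\beta^*$. Then $\log|\mathcal N|\le Cs\log d$. By (15), $|a_i-1|\le C|X_i^\top(\check\beta-\beta^*)|=o(1)$ and $P_n\{(a-1)^2e^2\}\le Cr^2$. So part 4 holds too. Theorem 3 gives $\|\tilde\alpha-\alpha^*\|_2\le Cr$ and $|\tilde S|\le Cs$.

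*Step 3.* Let $G$ be the full-sample loss of Step 1 with $w_1=1$. By (14), Lemma 1 applies to $G$ at $\beta^*$. On the affine space searched in Step 3, every $v=\beta-\beta^*$ is $Cs$-sparse. Therefore
$$
G(\beta^*+v)-G(\beta^*)\ge c\phi(\|v\|_2)-Cr\|v\|_2,\qquad G(\hat\beta)-G(\beta^*)\le Cr^2 .
$$
By (8), $G$ attains its minimum on that space, and all minimizers are within $Cr$ of $\beta^*$. Since $G$ is convex, these minimizers are exactly the solutions of $P_n[\{T/\pi(X^\top\beta)-1\}X_{\tilde S}]=0$. Thus $\tilde\beta$ solves these equations and $\|\tilde\beta-\beta^*\|_2\le Cr$.

*Step 4.* The remaining expansion follows the argument of NPI and Tan (2020). Exact balance gives $\hat\mu_1=P_n\hat\psi$. Put $v_\alpha=\tilde\alpha-\alpha^*$, $v_\beta=\tilde\beta-\beta^*$ and $h=1/\tilde\pi-1/\pi^*$. Then
$$
\hat\psi-\psi=(1-T/\pi^*)X^\top v_\alpha+T\epsilon h-ThX^\top v_\alpha, \tag{16}
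$$
and, uniformly over the sample,
$$
h=-(\pi'/\pi^2)(X^\top\beta^*)X^\top v_\beta+O\{(X^\top v_\beta)^2\}.
$$
By Bernstein's inequality, the sample versions of the two vectors in (14) have sup-norm at most $C\nu$. The terms of (16) that are linear in $(v_\alpha,v_\beta)$ therefore average to at most $C\nu(\|v_\alpha\|_1+\|v_\beta\|_1)\le Cr^2$ in absolute value. The quadratic terms are at most $Cr^2$ by (15). This proves (2). Equations (15) and (16) also give $P_n(\hat\psi-\psi)^2\le Cr^2$.

*The normal limit.* Overlap and Assumption 4 give $V\ge E[\operatorname{var}\{\psi\mid X,Y(1)\}]\ge c$. Because $X$ contains an intercept, $X^\top\alpha^*-E(X^\top\alpha^*)$ is a linear form in $X$. By Assumption 3, its $\psi_2$ norm is at most a constant times its standard deviation, which is at most $V^{1/2}+C$. Hence $\|\psi-\mu_1^*\|_{\psi_2}\le CV^{1/2}$.

Lyapunov's theorem now gives the normal limit. Chebyshev's inequality gives $P_n(\psi-P_n\psi)^2/V\to_p1$, and so $\hat V/V\to_p1$. The argument applies along every sequence of distributions satisfying the conditions, which proves uniformity. ∎

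### C. Proof of Theorem 2

It suffices to treat one rotation. Write $P=P_{J_3}$ and $r_j=s_j^{1/2}\nu$. Put $v=\hat\beta-\beta^*$ and $f=X^\top(\alpha^*-\hat\alpha)$. Both losses satisfy Assumption 8 with part 3(a) and $a\equiv1$. So Theorem 3 applies with sparsity $s_1$ to $\hat\beta$ and with sparsity $s_2$ to $\hat\alpha$. Condition on the data in $J_1$ and on its conclusions. All bounds below hold with high probability.

Sub-Gaussian tails and $r_j^2\log d\log n\to0$ give
$$
\max_{i\notin J_1}(|X_i^\top v|+|f_i|)=o\{(\log d)^{-1/2}\}.
$$
Thus $\omega_i\le C$ and $\hat\pi_i/\pi_i^*\to1$, uniformly over $i\notin J_1$. Also, $P(X^\top v)^4\le Cr_1^4$ by Chebyshev's inequality, and $\max_jPX_j^2\le C$ by Bernstein's inequality.

*Step 2′.* Let $\xi=E\{\pi^*(\omega\wedge C)fX\}$. By Bernstein's inequality, each of
$$
P_{J_2}\{T\omega(\epsilon+f)X\},\qquad P(T\omega fX),\qquad P(\pi^*\omega fX)
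$$
is within $C\nu$ of $\xi$ in sup-norm. The choice $g=f\pi^*/\hat\pi$ is feasible, so the minimizer satisfies $\|P(\hat\pi\omega gX)-\xi\|_\infty\le C\nu$.

The vector $g$ does not depend on the treatments in $J_3$. Hoeffding's inequality, applied conditionally, gives $\|P\{(T-\pi^*)\omega gX\}\|_\infty\le C\nu$. Combining these bounds with $P(\hat\pi-\pi^*)^2\le Cr_1^2$, we get, for all $u$,
$$
|P\{T\omega(f-g)X^\top u\}|\le C\nu\|u\|_1+Cr_1\|u\|_{J_3}. \tag{17}
$$

*Step 3′.* The true weights can be written as
$$
W^*=1/\pi^*=1+\omega(1+X^\top v)+b^*,\qquad|b^*|\le C(X^\top v)^2 .
$$
By Hoeffding's inequality, they violate each of the first $d$ constraints in (3) with conditional probability at most $2d^{-2+o(1)}$. By Chebyshev's inequality, they violate the last with probability $O\{(\log d)^{-1/2}\}$. Hence $(v,b^*)$ is feasible, and its objective is at most $Cr_1^2$. The solution therefore satisfies
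$$
\nu\|\gamma-v\|_1+\|\gamma-v\|_{J_3}^2+\{P(b-b^*)^2\}^{1/2}\le Cr_1^2. \tag{18}
$$
Since $W-W^*=\omega X^\top(\gamma-v)+b-b^*$, we have $P(W-W^*)^2\le Cr_1^2$.

*Step 4′.* The value computed for a unit differs from $\psi$ by
$$
T(W-W^*)\epsilon+(TW-1)f. \tag{19}
$$
The weights do not depend on the outcomes in $J_3$. So the average of the first term has conditional mean zero and variance at most $Cr_1^2/n=o(1/n)$.

We bound the average of the second term in two ways. First, (3) gives
$$
|P\{(TW-1)f\}|\le C\nu\|\hat\alpha-\alpha^*\|_1\le Cr_2^2 .
$$
Second,
$$
P\{(TW-1)f\}=P\{(TW-1)g\}+P\{(TW^*-1)(f-g)\}+P\{T(W-W^*)(f-g)\}.
$$
On the right, the first term is $o(n^{-1/2})$ by (3). The second has conditional mean zero and variance $O\{1/(n\log d)\}$. The third is at most $Cr_1^2$ in absolute value by (17) and (18).

The average of (19) is therefore $O_p(r_1^2\wedge r_2^2)+o_p(n^{-1/2})=o_p(n^{-1/2})$. Its empirical second moment is $o_p(1)$, by the bounds on $P(W-W^*)^2$, $\max_i|f_i|$ and $E(\epsilon^2\mid X)$. The last two paragraphs of Section B complete the proof. ∎
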